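# Short hardness proofs for robust transshipment under consistent flow constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the complexity of robust transshipment under consistent flow constraints. Büsing, Koster, and Schmitz proved that the problem is weakly $\mathcal{NP}$-complete on series-parallel digraphs, already for two scenarios with a common source and one sink each. We give a short proof of this theorem by a reduction from Exact Cover by 3-Sets. Two cost identities, valid for every feasible flow, replace the structural analysis of optimal flows. We also give a short proof of their other hardness theorem, the strong $\mathcal{NP}$-completeness of feasibility on acyclic digraphs. Both theorems retain all their original restrictions.

## 1. Introduction

The subject of this paper is the *robust transshipment problem under consistent flow constraints* (RobT≡). An uncapacitated network is given together with several demand scenarios. Every scenario must be served by an integral flow, and these flows must agree on a prescribed set of fixed arcs. A solution is charged the cost of its most expensive scenario.

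Büsing, Koster, and Schmitz [3] prove two hardness theorems for the RobT≡ problem. The first concerns feasibility on acyclic digraphs. The second, their central technical result, concerns series-parallel (SP) digraphs. Its proof introduces a variant of the Partition problem and determines the optimal flows of an associated network in three lemmas. The last of these rests on a uniqueness theorem for an equation in powers of two, which takes three further lemmas and an auxiliary algorithm.

Our contribution is a simpler proof of each theorem. On SP digraphs, we choose the arc costs so that the two scenarios bound one quantity from opposite sides. A flow meets the budget only if this quantity equals a target number, and the digits of that number then reveal an exact cover. No property of optimal flows is needed. On acyclic digraphs, we arrange the free arcs in internally disjoint paths of the underlying graph, so that the difference of the two scenario flows can be read off directly. The only hardness result we cite in the proofs is the $\mathcal{NP}$-completeness of Exact Cover by 3-Sets.

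The paper is organized in the following way. Section 2 discusses earlier work and the ideas taken from it. Section 3 fixes the notation. Sections 4 and 5, which are independent of each other, treat acyclic and SP digraphs, respectively. Section 6 concludes.

## 2. Related work

Equal flow requirements within a single scenario have a long history. Sahni [8] shows that integral flow with homologous arcs is $\mathcal{NP}$-hard. Meyers and Schulz [7] establish hardness and inapproximability for integer equal flows, including the uncapacitated case. Like us, they start from Exact Cover by 3-Sets. Their constraints couple different arcs in one flow, whereas consistent flow constraints couple the same arc in different flows.

Consistent flow constraints are introduced by Büsing, Koster, and Schmitz [1] for capacitated networks. The same authors study the uncapacitated problem in [2, 3]. The closest work to ours is [3], and we know of no simpler published proofs of its hardness theorems. Our comparisons refer to its arXiv version, whose Theorems 1 and 2 are Theorems 1 and 2 below.

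Several of our ingredients are borrowed. In Section 4, a scenario with unit supply selects a path and thereby prescribes the flow on the fixed arcs, as in [1, 3]. In Section 5, the digraph is a slightly trimmed form of the *maximum split instance* of [3]. Telescoping costs, and detours about twice as expensive as fixed arcs, also appear there. The encoding of sets by digits comes from Karp's reduction of Exact Cover to Knapsack [5], and the hardness of knapsack problems with repeatable items goes back to Lueker [6]. The pseudo-polynomial solvability on SP digraphs is due to [1]. What we add is the network of Section 4 and the costs of Section 5, together with the short analyses they permit.

## 3. Definition & notations

We adopt the terminology of [3] and write $[n]=\{1,\dots,n\}$. A *network* $(G,c,\boldsymbol b)$ consists of

- a digraph $G=(V,A)$, possibly with parallel arcs, whose arcs are partitioned into *fixed* and *free* arcs,
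- costs $c:A\to\mathbb Z_{\ge0}$, and
- for each scenario $\lambda$ in a finite set $\Lambda$, balances $b^\lambda:V\to\mathbb Z$ that sum to zero.

For a function $g:A\to\mathbb Z$, the *net outflow* at a vertex is the sum of $g$ over the leaving arcs minus its sum over the entering arcs. A *robust $\boldsymbol b$-flow* is a tuple $\boldsymbol f=(f^\lambda)_{\lambda\in\Lambda}$ of functions $f^\lambda:A\to\mathbb Z_{\ge0}$ such that $f^\lambda$ has net outflow $b^\lambda(v)$ at every vertex $v$ and all $f^\lambda$ agree on every fixed arc. We set
$$c(f^\lambda)=\sum_{a\in A}c(a)f^\lambda(a),\qquad c(\boldsymbol f)=\max_{\lambda\in\Lambda}c(f^\lambda).$$

**Definition 1 (RobT≡ problem).** The RobT≡ problem is to minimize $c(\boldsymbol f)$ over the robust $\boldsymbol b$-flows of a network. In the *decision version*, a budget $\beta\in\mathbb Z_{\ge0}$ is given as well, and the question is whether some robust $\boldsymbol b$-flow satisfies $c(\boldsymbol f)\le\beta$.

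Vertices of positive balance are *sources*, and vertices of negative balance are *sinks*. A network has *single sinks* if every scenario has exactly one sink. It has a *unique sink* if, in addition, this vertex is the same in all scenarios. The same terms apply to sources.

In an acyclic digraph, an integral flow with total supply $d$ is a sum of $d$ unit flows along paths from sources to sinks. In particular, no arc carries more than $d$ units. A robust flow is therefore a certificate of polynomial size, and all decision problems below belong to $\mathcal{NP}$.

Both reductions start from the following $\mathcal{NP}$-complete problem [4, problem SP2].

**Definition 2 (Exact Cover by 3-Sets, X3C).** Given three-element sets $C_1,\dots,C_m\subseteq[3q]$ with $m\ge q\ge1$, decide whether $q$ of them partition $[3q]$. Such a partition is an *exact cover*.

## 4. Complexity for acyclic digraphs

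This section deals with feasibility. In the reduction, the first scenario chooses for each element at most one set containing it. The second scenario can send an additional unit for each set chosen by all three of its elements.

**Theorem 1.** *On acyclic digraphs, it is strongly $\mathcal{NP}$-complete to decide whether a robust $\boldsymbol b$-flow exists. This holds already for two scenarios with a unique source and a unique sink.*

*Proof.* Given an X3C instance, we create vertices $s=h_0,h_1,\dots,h_{3q}=t$. For every pair $(e,j)$ with $e\in C_j$, we add two new vertices $u_{ej},v_{ej}$ and the path
$$h_{e-1}\to u_{ej}\to v_{ej}\to h_e .$$
Its first and last arcs are fixed, and its middle arc $a_{ej}=(u_{ej},v_{ej})$ is free. For every set $C_j=\{e,e',e''\}$ with $e<e'<e''$, we add four free arcs that join its three middle arcs into the *zigzag*
$$Z_j:\quad s\to v_{ej}\leftarrow u_{ej}\to v_{e'j}\leftarrow u_{e'j}\to v_{e''j}\leftarrow u_{e''j}\to t .$$
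The zigzags partition the free arcs and share only the vertices $s$ and $t$. Scenario 1 sends one unit from $s$ to $t$, and scenario 2 sends $q+1$ units from $s$ to $t$. All costs are zero.

Assign the levels $3e-2$, $3e-1$, and $3e$ to $u_{ej}$, $v_{ej}$, and $h_e$, respectively. Every arc leads to a higher level, so the digraph is acyclic. The construction takes polynomial time even with all numbers in unary.

Let $\chi_j:A\to\mathbb Z$ equal $+1$ on the four forward arcs of $Z_j$, $-1$ on its three backward arcs, and $0$ elsewhere. Its net outflow is $1$ at $s$, $-1$ at $t$, and $0$ at all other vertices.

Suppose that the sets $C_j$, $j\in J$, form an exact cover. Let $f^1$ be the unit flow along the path through $h_0,\dots,h_{3q}$ that uses the arcs $a_{ej}$ with $j\in J$ and $e\in C_j$. Then
$$f^2=f^1+\sum_{j\in J}\chi_j$$
is non-negative, sends $q+1$ units from $s$ to $t$, and agrees with $f^1$ on the fixed arcs. Thus, $(f^1,f^2)$ is a robust $\boldsymbol b$-flow.

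Conversely, take any robust $\boldsymbol b$-flow $(f^1,f^2)$. The difference $f^2-f^1$ vanishes on the fixed arcs and has net outflow zero at all vertices other than $s$ and $t$. It therefore takes opposite values on consecutive arcs of a zigzag. As its net outflow at $s$ is $q$, there are integers $y_j$ with
$$f^2-f^1=\sum_{j=1}^m y_j\chi_j,\qquad \sum_{j=1}^m y_j=q .$$
Since the digraph is acyclic, $f^1$ is the unit flow along a path $p$. From $f^2(a_{ej})\ge0$, we get
$$y_j\le f^1(a_{ej})\le1\qquad\text{for all }j\in[m],\ e\in C_j .$$
Hence $y_j=1$ for at least $q$ indices $j$. For each of them, $p$ contains all three arcs $a_{ej}$, $e\in C_j$. Path $p$ visits each level at most once, so it contains at most one arc $a_{ej}$ for each element $e$. The sets $C_j$ with $y_j=1$ are thus pairwise disjoint. As there are at least $q$ of them, they form an exact cover. ∎

## 5. Complexity for SP digraphs

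We now turn to the main theorem. In Section 5.1, we construct the instance and compute the cost of an arbitrary robust flow. In Section 5.2, we complete the reduction.

**Definition 3 (SP digraph [9]).** A single arc is an SP digraph, with its tail as *origin* and its head as *target*. All other SP digraphs arise from two disjoint smaller ones in one of two ways. The *series composition* identifies the target of the first with the origin of the second, and keeps the remaining origin and target. The *parallel composition* identifies the two origins and identifies the two targets.

### 5.1. The instance

**Construction of the instance.** Given an X3C instance, we define the weights and the target number
$$w_j=\sum_{e\in C_j}(2q)^e\quad(j\in[m]),\qquad W=\sum_{e=1}^{3q}(2q)^e .$$

**Lemma 1.** *Let $j_1,\dots,j_q\in[m]$, with repetitions allowed. Then $w_{j_1}+\dots+w_{j_q}=W$ if and only if $C_{j_1},\dots,C_{j_q}$ form an exact cover.*

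*Proof.* Let $n_e$ be the number of $k\in[q]$ with $e\in C_{j_k}$. The sum of the weights is $\sum_e n_e(2q)^e$. Since $n_e\le q<2q$, the numbers $n_e$ are its digits in base $2q$. So the sum equals $W$ exactly if $n_e=1$ for all $e\in[3q]$. ∎

We number the sets so that $w_1\le\dots\le w_m$. We may assume $qw_m\ge W$, since otherwise Lemma 1 shows at once that the answer is No. With $w_0=0$, we put
$$\ell_i=w_i-w_{i-1}\quad(i\in[m]),\qquad K=2w_m-\frac{2W}{q},\qquad \beta=2qw_m-W .$$
These numbers are non-negative, and they are integers because $q$ divides $W$. They satisfy
$$\ell_1+\dots+\ell_j=w_j\qquad\text{and}\qquad qK=\beta-W .$$

The digraph $G$ has the vertices $s=v_0,v_1,\dots,v_m=t_1$ and one more vertex $t_2$. For every $i\in[m]$, it has the following three arcs (see Figure 1).

| arc | tail | head | type | cost |
|---|---|---|---|---|
| cross arc $a^c_i$ | $v_{i-1}$ | $v_i$ | fixed | $\ell_i$ |
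| detour arc $a^d_i$ | $v_{i-1}$ | $v_i$ | free | $2\ell_i$ |
| shortcut arc $a^s_i$ | $v_i$ | $t_2$ | free | $K$ |

For $\lambda\in\{1,2\}$, scenario $\lambda$ has balance $q$ at $s$, balance $-q$ at $t_\lambda$, and balance zero elsewhere.

```
          2ℓ1          2ℓ2                2ℓm
        ------>      ------>            ------>
s = v0           v1           v2   ...           vm = t1
        ======>  |   ======>  |         ======>  |
          ℓ1     |     ℓ2     |           ℓm     |
                 | K          | K                | K
                 v            v                  v
                 t2           t2                 t2
```

*Figure 1: Digraph $G$ and its costs. Double arrows are fixed arcs. The copies of $t_2$ are one vertex.*

To see that $G$ is an SP digraph, start with the arc $a^s_m$. For $i=m,\dots,1$, put the parallel pair $a^c_i,a^d_i$ in series before the current digraph and then, if $i>1$, add $a^s_{i-1}$ in parallel. The result is $G$, with origin $s$ and target $t_2$. It has $3m$ arcs and all numbers have $O(q\log(2q))$ bits, so the construction takes polynomial time.

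**Cost of a robust flow.** For a robust $\boldsymbol b$-flow $\boldsymbol f=(f^1,f^2)$, we define
$$X=\sum_{i=1}^m\ell_i f^1(a^c_i)=\sum_{i=1}^m\ell_i f^2(a^c_i),\qquad Y=\sum_{i=1}^m\ell_i f^2(a^d_i)\ge0 .$$

**Lemma 2.** *Every robust $\boldsymbol b$-flow satisfies*
$$c(f^1)=\beta+(W-X),\qquad c(f^2)=\beta-(W-X)+2Y .$$
*In particular, $c(\boldsymbol f)\le\beta$ if and only if $X=W$ and $Y=0$.*

*Proof.* No arc leaves $t_2$, so $f^1$ uses no shortcut arc. Hence $f^1(a^d_i)=q-f^1(a^c_i)$ for all $i$, and
$$c(f^1)=X+2(qw_m-X)=\beta+W-X .$$
In scenario 2, the shortcut arcs carry $q$ units in total, and
$$c(f^2)=X+2Y+qK=\beta-W+X+2Y .$$
Both costs are at most $\beta$ exactly if $X+2Y\le W\le X$. As $Y\ge0$, this means $X=W$ and $Y=0$. ∎

### 5.2. Unique source and single sinks networks

**Theorem 2.** *On SP digraphs, the decision version of the RobT≡ problem is weakly $\mathcal{NP}$-complete already for two scenarios with a unique source and single sinks.*

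*Proof.* Membership in $\mathcal{NP}$ was shown in Section 3. We prove that an exact cover exists if and only if the network of Section 5.1 has a robust $\boldsymbol b$-flow of cost at most $\beta$.

Let $C_{j_1},\dots,C_{j_q}$ be an exact cover. For every $k\in[q]$, both scenarios send one unit from $s$ to $v_{j_k}$ along cross arcs. In scenario 1, the unit continues to $t_1$ along detour arcs. In scenario 2, it takes the shortcut arc to $t_2$. This is a robust $\boldsymbol b$-flow with $Y=0$ and, by Lemma 1, $X=\sum_k w_{j_k}=W$. By Lemma 2, its cost is $\beta$.

Conversely, suppose that a robust $\boldsymbol b$-flow has cost at most $\beta$. Lemma 2 gives $X+Y=W$. Decompose $f^2$ into $q$ unit flows along paths from $s$ to $t_2$. The $k$-th path ends with some shortcut arc $a^s_{j_k}$. Before that, it uses exactly one of the arcs $a^c_i,a^d_i$ for each $i\le j_k$, so it contributes $\ell_1+\dots+\ell_{j_k}=w_{j_k}$ to $X+Y$. Therefore,
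$$w_{j_1}+\dots+w_{j_q}=X+Y=W,$$
and Lemma 1 yields an exact cover. ∎

The word "weakly" reflects that the reduction uses numbers of exponential magnitude. For a constant number of scenarios, this is unavoidable unless $\mathcal P=\mathcal{NP}$, because a pseudo-polynomial algorithm exists [1, 3]. For completeness, Appendix A contains a proof of this fact.

Since a unique source and single sinks form a special case of arbitrary balances, we also recover Corollary 1 of [3].

**Corollary 1.** *On SP digraphs with any number of sources and sinks, the decision version of the RobT≡ problem is weakly $\mathcal{NP}$-complete already for two scenarios.*

## 6. Conclusion

In this paper, we derived both hardness theorems of Büsing, Koster, and Schmitz for the RobT≡ problem directly from X3C. On acyclic digraphs, the difference of the two scenario flows is a combination of zigzags, and those with positive coefficient form an exact cover. On SP digraphs, the two scenario costs force $q$ weights to sum to $W$. The original proof needs most of its length to show that an optimal flow selects exactly one path from each of several pairs. Here the units may select their paths freely, even repeatedly, because the digits of $W$ exclude every selection that is not an exact cover.

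## References

[1] C. Büsing, A. M. C. A. Koster, and S. Schmitz. Robust minimum cost flow problem under consistent flow constraints. *Annals of Operations Research*, 312:691–722, 2022. arXiv:2008.02035.

[2] C. Büsing, A. M. C. A. Koster, and S. Schmitz. On the complexity of robust transshipment under consistent flow constraints. In *Proceedings of INOC 2022*, pages 57–62, 2022.

[3] C. Büsing, A. M. C. A. Koster, and S. Schmitz. Robust transshipment problem under consistent flow constraints. *Networks*, 83(1):53–82, 2024. arXiv:2208.13487.

[4] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[6] G. S. Lueker. Two NP-complete problems in nonnegative integer programming. Technical Report 178, Computer Science Laboratory, Princeton University, 1975.

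[7] C. A. Meyers and A. S. Schulz. Integer equal flows. *Operations Research Letters*, 37(4):245–249, 2009.

[8] S. Sahni. Computationally related problems. *SIAM Journal on Computing*, 3(4):262–279, 1974.

[9] J. Valdes, R. E. Tarjan, and E. L. Lawler. The recognition of series parallel digraphs. *SIAM Journal on Computing*, 11(2):298–313, 1982.

## Appendix A

The following result, and the use of dynamic programming to obtain it, are due to [1, 3]. Neither reduction depends on it. Let $B$ be the largest total supply of a scenario.

**Proposition 1.** *For constant $|\Lambda|$, the decision version of the RobT≡ problem on SP digraphs is solvable in time polynomial in the input length, $B$, and $\beta$.*

*Proof.* A decomposition of $G$ into series and parallel compositions can be found in polynomial time [9]. Let $H$ be a digraph occurring in it, and let $I(H)$ be the set of its vertices other than its origin and target. A *partial solution* on $H$ is a tuple of functions $f^\lambda:A(H)\to\mathbb Z_{\ge0}$ that agree on the fixed arcs, such that each $f^\lambda$ has net outflow $b^\lambda(v)$ at every $v\in I(H)$, sends at most $B$ units out of every vertex, and costs at most $\beta$. Its *profile* is $(x^\lambda,z^\lambda)_{\lambda\in\Lambda}$, where $x^\lambda$ is the flow leaving the origin and $z^\lambda$ is the cost. There are at most $N=((B+1)(\beta+1))^{|\Lambda|}$ profiles.

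We compute all profiles bottom-up, always discarding vectors with some $x^\lambda>B$ or $z^\lambda>\beta$.

- For a single arc $a$, they are the vectors $(x^\lambda,c(a)x^\lambda)_\lambda$ with $x^\lambda\in\mathbb Z_{\ge0}$, where all $x^\lambda$ are equal if $a$ is fixed.
- For a parallel composition of $H_1$ and $H_2$, they are the sums of a profile of $H_1$ and a profile of $H_2$.
- For a series composition of $H_1$ and $H_2$ at vertex $v$, they are the vectors $(x_1^\lambda,z_1^\lambda+z_2^\lambda)_\lambda$ formed from profiles of $H_1$ and $H_2$ that meet the balance at $v$, that is,
$$x_2^\lambda=x_1^\lambda+\sum_{u\in I(H_1)}b^\lambda(u)+b^\lambda(v)\qquad\text{for all }\lambda\in\Lambda .$$

In total, $O(|A|N^2)$ pairs of profiles are examined. By path decomposition, a robust $\boldsymbol b$-flow sends at most $B$ units out of any vertex in each scenario. Hence one of cost at most $\beta$ exists if and only if $G$ has a profile with $x^\lambda=b^\lambda(o)$ for all $\lambda$, where $o$ is the origin of $G$. The balance at the target then holds automatically, since the balances sum to zero. ∎
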